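\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}

\title{\textbf{Non-universality of shallow neural networks and failure of the
Cram\'er--Wold theorem on Hadamard manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Hadamard manifold, Busemann functions take the place of linear
functionals, and horoballs take the place of half-spaces. We prove that the
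Cram\'er--Wold theorem fails in this setting. In every sufficiently high
dimension there is a smooth Hadamard manifold of negative curvature,
arbitrarily close to Euclidean space in the bi-Lipschitz sense, which carries
two smooth probability densities with disjoint supports that give the same
mass to every horoball. Consequently, shallow networks with Busemann features
are not universal in the mean: for a suitable input distribution and a smooth
target, no such network does better than the zero function. Two hidden layers
restore universality on every Hadamard manifold. The example also disproves the
horospherical case of a conjecture of Bonet, Drumetz, and Courty on sliced
Wasserstein distances.
\end{abstract}

\section{Introduction}

A feedforward network with one hidden layer computes a linear combination of
functions $\sigma(\mathbf{w}\cdot\mathbf{x}-\theta)$. Its universal
approximation property has two classical forms. If $\sigma$ is continuous and
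not a polynomial, these networks approximate continuous functions uniformly on
compact sets \cite{Leshno}. If $\sigma$ is bounded and nonconstant, they are
dense in $L^q(P)$, $1\le q<\infty$, for every probability distribution $P$ of
the inputs \cite{Hor}.

The second statement is dual to the Cram\'er--Wold theorem \cite{CW}, which
says that a finite measure on $\R^n$ is determined by its values on
half-spaces. The usual proof applies the Fourier transform, and so depends on
the linear structure. We ask whether the statement itself does.

\medskip
\noindent
\textbf{From linear functionals to Busemann functions.}
Ismailov \cite{Ism} considers networks on a topological space in which a
prescribed family of continuous features replaces the linear functionals. He
derives shallow universality on compact sets from a density hypothesis on this
family, the \emph{$D$-property}, and verifies the hypothesis for the dual of a
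locally convex space. This leads one to ask what happens on nonlinear spaces
that have a canonical substitute for the dual. The principal such spaces are
the \emph{Hadamard manifolds}, that is, the complete simply connected
Riemannian manifolds of nonpositive sectional curvature.

\begin{definition}[Busemann features]
Let $M$ be a Hadamard manifold with a base point. For a unit speed geodesic ray
$\xi$ issuing from that point, the \emph{Busemann function} of $\xi$ is
\[
b_\xi(x)=\lim_{u\to\infty}\bigl(d(x,\xi(u))-u\bigr).
\]
The sets $\{b_\xi\le t\}$, $t\in\R$, are the \emph{horoballs} of $M$.
\end{definition}

A change of base point only adds constants to the Busemann functions. In
Euclidean space they are the linear functionals of norm one.

\begin{definition}[Busemann networks]
A \emph{shallow Busemann network} with activation $\sigma$ is a finite sum
\[
H(x)=\sum_i c_i\,\sigma\bigl(w_i b_{\xi_i}(x)-\theta_i\bigr),
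\qquad c_i,w_i,\theta_i\in\R.
\]
A \emph{Busemann network with two hidden layers} is a finite sum
$\sum_j c_j\,\sigma(H_j(x)-\theta_j)$ in which the $H_j$ are shallow. We denote
these classes by $\mathcal{N}_1(\sigma)$ and $\mathcal{N}_2(\sigma)$.
\end{definition}

These are the networks of \cite{Ism} of depth one and two for the feature
family $\{b_\xi\}$.

\medskip
\noindent
\textbf{Aim of the paper.}
We show that the Cram\'er--Wold theorem, and with it shallow universality in
the mean, is false on Hadamard manifolds (Theorem~\ref{thm:main}). The
counterexample is finite-dimensional and smooth. Its metric is a small
rotationally symmetric perturbation of the Euclidean one, and the measures have
any prescribed number of finite moments once the dimension is large enough.

Two positive results accompany this theorem. Networks with two hidden layers
are universal in the mean on every Hadamard manifold, so in our examples depth
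achieves what no width can. Moreover, the Busemann features of our examples do
have the $D$-property. Thus the two classical forms of universality separate on
these manifolds.

\medskip
\noindent
\textbf{Related literature.}
On symmetric spaces of noncompact type, integration over horospheres is
inverted by Helgason's harmonic analysis \cite{Hel}. Sonoda, Ishikawa, and
Ikeda \cite{SII} used this theory to prove universality of horospherical
networks on such spaces. Deep networks on general Hadamard manifolds, built
with exponential charts, are treated in \cite{KP}. Global approximation
theorems on noncompact input spaces are proved in \cite{Cuch} for feature
families that are closed under addition. Busemann features do not have this
property.

Bonet, Drumetz, and Courty \cite{BDC} defined sliced Wasserstein discrepancies
on an arbitrary Hadamard manifold. The horospherical version averages, over
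$\xi$, the one-dimensional transport costs between the images of two measures
under $b_\xi$. They proved that it is a pseudo-distance on measures with finite
$p$th moment, and conjectured that it separates measures. The analogous
question for metric balls has a positive answer in separable Banach spaces
\cite{PT} and a negative one in general compact metric spaces \cite{Dav}; see
\cite{vD} for recent work.

The closest earlier non-uniqueness theorem known to us is that of Boman
\cite{Bom}, who found a smooth positive weight for which the weighted Radon
transform in the plane is not injective. We borrow his idea of choosing an
almost invisible function and then adjusting the transform. His weight can be
adjusted on each line separately, whereas here only the metric may be changed,
and its curvature must remain negative. For the ordinary Radon transform,
non-uniqueness occurs for non-integrable functions \cite{Zal}. We also use three
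classical devices: the design of a radial lens by Abel inversion \cite{Lun},
Nash's iteration with smoothing \cite{Nash}, and the reduction of rotation
invariant transforms to Volterra equations \cite{Qui}.

\section{Universal approximation on Hadamard manifolds}

In this section $M$ is any Hadamard manifold, $1\le q<\infty$, and $\sigma$ is
bounded, continuous, and nonconstant. We use the following result of Hornik
\cite[Theorem~5]{Hor}: a finite signed measure on $\R^d$ that annihilates all
the functions $\sigma(\mathbf{w}\cdot\mathbf{x}-\theta)$ is zero.

\subsection{The Cram\'er--Wold property}

\begin{definition}[Cram\'er--Wold property]
We say that $M$ has the \emph{Cram\'er--Wold property} if every finite signed
Borel measure on $M$ that vanishes on all horoballs is zero.
\end{definition}

A measure vanishes on all horoballs exactly when its image under every $b_\xi$
is zero.

\begin{theorem}[Shallow universality and horoballs]
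\label{thm:dual}
The class $\mathcal{N}_1(\sigma)$ is dense in $L^q(P)$ for every Borel
probability measure $P$ on $M$ if and only if $M$ has the Cram\'er--Wold
property.
\end{theorem}

\begin{proof}
Suppose that $M$ has the property, and let $h$ in the dual of $L^q(P)$
annihilate $\mathcal{N}_1(\sigma)$. By Hornik's result with $d=1$, the image of
$hP$ under each $b_\xi$ is zero. Hence $h=0$, and density follows from the
Hahn--Banach theorem.

Conversely, let $\mu$ have total variation one and vanish on all horoballs. Put
$P=|\mu|$ and $f=d\mu/dP$, so that $f=\pm1$. Every $H\in\mathcal{N}_1(\sigma)$
satisfies $\int H\,d\mu=0$, whence
\begin{equation}
\|f-H\|_{L^q(P)}\ge\int f\,(f-H)\,dP=1.
\label{eq:lower}
\end{equation}
So $\mathcal{N}_1(\sigma)$ is not dense in $L^q(P)$.
\end{proof}

\subsection{Universality with two hidden layers}

\begin{theorem}[Universality at depth two]
\label{thm:deep}
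For every Borel probability measure $P$ on $M$, the class
$\mathcal{N}_2(\sigma)$ is dense in $L^q(P)$.
\end{theorem}

\begin{proof}
Two distinct points are separated by the Busemann function of a ray asymptotic
to the geodesic through them. Hence they are separated by some neuron
$\sigma(wb_\xi-\theta)$. By the Lindel\"of property, countably many neurons
$h_1,h_2,\dots$ separate all pairs of points. The map $(h_1,h_2,\dots)$ is
continuous and injective, so every compact set is the preimage of a compact
set. Thus the $h_i$ generate the Borel sets of $M$.

Let $h$ in the dual of $L^q(P)$ annihilate $\mathcal{N}_2(\sigma)$. By Hornik's
result, the image of $hP$ under $(h_1,\dots,h_d)$ is zero for every $d$. So
$hP$ vanishes on an algebra that generates the Borel sets, and $h=0$.
\end{proof}

\section{Non-universality of shallow networks}

\subsection{The main theorem}

Let $g_0$ denote the Euclidean metric on $\R^n$ and $|x|$ the Euclidean norm.

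\begin{theorem}[Failure of the Cram\'er--Wold theorem]
\label{thm:main}
Let $p\ge1$ be an integer, $n\ge1000(p+11)$, and $0<\varepsilon\le1/10$. There
is a rotation invariant $C^\infty$ metric $g$ on $\R^n$ with
\[
(1-5\varepsilon)^2g_0\le g\le g_0,
\qquad
-10\varepsilon\le\sec_g<0,
\]
and there are probability measures $P_+$ and $P_-$ with $C^\infty$ densities,
disjoint supports, and finite $p$th moments, such that $P_+$ and $P_-$ agree on
every horoball of the Hadamard manifold $M=(\R^n,g)$.
\end{theorem}

\begin{corollary}
\label{cor:main}
In the setting of Theorem~\ref{thm:main}, put $P=(P_++P_-)/2$.

\smallskip\noindent
\textnormal{(i)} There is a smooth function $f:M\to[-1,1]$ such that
\[
\|f-H\|_{L^q(P)}\ge\|f\|_{L^q(P)}=1
\]
for every $q\ge1$, every Borel activation with $|\sigma(t)|\le C(1+|t|)^p$, and
every $H\in\mathcal{N}_1(\sigma)$.

\smallskip\noindent
\textnormal{(ii)} The horospherical sliced Wasserstein discrepancy of order $p$
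is not a distance on the probability measures on $M$ with finite $p$th moment.
\end{corollary}

\begin{proof}
The measures $P_+$ and $P_-$ have the same image under every $b_\xi$, which
gives (ii). For (i), choose $f=\pm1$ on the support of $P_\pm$. Every neuron is
$P$-integrable, so \eqref{eq:lower} applies.
\end{proof}

The idea of the construction is as follows. A cluster of close concentric
spheres with alternating binomial weights is almost invisible to horoballs in
high dimension. We perturb the metric slightly between the two outermost
spheres of a very large cluster. This perturbation acts as a lens: it changes
the contribution of the outermost sphere in a prescribed way and has almost no
effect on the smaller spheres. We use it to cancel the error left by all
earlier clusters, and then repeat at a larger scale.

Throughout the section we fix $p,n,\varepsilon$ and put
\[
\gamma=36(p+11),\qquad N=12\gamma+1.
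\]
Then $n>2N+1$. Constants implied by $\lesssim$, $\asymp$, and $O$ depend only
on $p,n,\varepsilon$ and on the order of any derivative being estimated.

\subsection{Rotation invariant metrics and their Busemann functions}

Let $k_0(y)=\varepsilon(1+y)^{-4/3}$ for $y\ge0$.

\begin{definition}[Profiles]
A \emph{profile} is a function $k\in C^\infty[0,\infty)$ with
$|k-k_0|\le k_0/2$. For $\Lambda\ge1$, it is \emph{$\Lambda$-regular} if
\[
|(k-k_0)^{(j)}(y)|\le\Lambda^j(1+y)^{-j}k_0(y),
\qquad y\ge0,\quad 1\le j\le N.
\]
\end{definition}

To a profile we attach the function $\alpha(y)=1-\int_0^yk$ and the metric
\begin{equation}
g=\alpha(y)^2\,dr^2+r^2g_{S^{n-1}},
\qquad r=|x|,\quad y=r^2/2.
\label{eq:metric}
\end{equation}
We write $\alpha_0$ for the function attached to $k_0$. Since
$\int_0^\infty k_0=3\varepsilon$, we have $1-\frac92\varepsilon\le\alpha\le1$.
The metric is smooth at the origin, because
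$g=g_0+r^{-2}(\alpha^2-1)(x\cdot dx)^2$. Its sectional curvatures lie between
the radial value $-k/\alpha^3$ and the tangential value $(1-\alpha^{-2})/r^2$,
both of which belong to $[-10\varepsilon,0)$. Thus every profile gives a
Hadamard manifold satisfying the bounds in Theorem~\ref{thm:main}.

Fix a unit vector $e$, and let $B=-b_\xi$, where $\xi$ is the ray from the
origin in the direction $e$. Every horoball is a rotation of a set
$\{B\ge t\}$. For a rotation invariant measure it is therefore enough to test
these sets.

We parametrize a meridian half-plane by auxiliary variables
\[
s=r\cos\psi,\qquad c=r\sin\psi,\qquad z=c^2/2,\qquad 0\le\psi\le\pi,
\]
so that $y=z+s^2/2$. Define
\begin{align}
\vartheta(z,s)&=\int_s^\infty\alpha\Bigl(z+\frac{u^2}2\Bigr)\frac{c\,du}{c^2+u^2},
\label{eq:theta}\\
t(z,s)&=\int_0^\infty\Bigl[\alpha\Bigl(\frac{u^2}2\Bigr)-\alpha\Bigl(z+\frac{u^2}2\Bigr)\Bigr]du
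+\int_0^s\alpha\Bigl(z+\frac{u^2}2\Bigr)du,
\label{eq:t}\\
Q(z,s)&=\int_s^\infty k\Bigl(z+\frac{u^2}2\Bigr)du,
\qquad J(z,s)=\alpha(y)-sQ(z,s).
\nonumber
\end{align}
The kernel in \eqref{eq:theta} has total mass $\psi$. Hence
$\psi/2\le\vartheta\le\psi$, and
\begin{equation}
\vartheta=\psi-cG,\qquad
G(z,s)=\int_s^\infty h\Bigl(z+\frac{u^2}2\Bigr)du,\qquad
h(y)=\frac{1-\alpha(y)}{2y}.
\label{eq:G}
\end{equation}
This formula defines $\vartheta$ also for $c=0$.

\begin{lemma}
\label{lem:geom}
For fixed $r>0$, the map $\psi\mapsto\vartheta$ is a diffeomorphism of
$[0,\pi]$ with derivative $J\ge1/2$. At a point of norm $r$ that makes the
angle $\vartheta(z,s)$ with $e$, we have $B=t(z,s)$. Moreover,
$dt=Q\,dz+\alpha\,ds$, and for fixed $r$,
\begin{equation}
dt=J\,ds=-c\,d\vartheta.
\label{eq:sphere}
\end{equation}
\end{lemma}

\begin{proof}
The formula for $dt$ follows from \eqref{eq:t}. Differentiating
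\eqref{eq:theta}, using
$\partial_c\frac{c}{c^2+u^2}=-\partial_u\frac{u}{c^2+u^2}$, and integrating by
parts, we get
\begin{equation}
d\vartheta=\alpha\,\frac{s\,dc-c\,ds}{r^2}-Q\,dc=\alpha\,d\psi-Q\,dc.
\label{eq:dtheta}
\end{equation}
For fixed $r$ we have $dc=s\,d\psi$ and $ds=-c\,d\psi$. This gives
$d\vartheta=J\,d\psi$ and \eqref{eq:sphere}. If $s\le0$, then $J\ge\alpha$. If
$s>0$, then $sQ\le\int_s^\infty u\,k(z+u^2/2)\,du=\alpha(y)-\alpha(\infty)$. In
both cases $J\ge1/2$.

For $c>0$, consider the curve $s\mapsto(r,\vartheta(z,s))$ in the meridian
plane. Its speed is $\alpha$, and its Clairaut integral
$r^2\,d\vartheta/d\ell$, where $\ell$ is arc length, is the constant $-c$.
Hence it is a geodesic. It is asymptotic to $\xi$, since
$r\vartheta\le\pi c/2$ for $s\ge0$. The function $B$ is $C^1$, and its gradient
is the unit tangent of the asymptotic ray \cite{HI}. Therefore
\[
dB=\alpha\,\frac sr\,dr-c\,d\vartheta=\alpha\,ds+Q\,dz=dt.
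\]
Finally, on $\xi$ both $B$ and $t$ equal the distance to the origin.
\end{proof}

\subsection{Horoballs and spheres}

Let $\omega_r$ be the uniform probability measure on the sphere $|x|=r$, and
put
\[
\Gamma(r,t)=\omega_r\{B\ge t\}.
\]
If $W(a)=\omega_1\{x\cdot e\ge a\}$, then
$\Gamma(r,t(z,s))=W(\cos\vartheta(z,s))$. For $t$ outside the range of $B$ on
the sphere, $\Gamma$ equals $0$ or $1$. It is essential that the next estimate
is uniform in $r$.

\begin{lemma}
\label{lem:smooth}
If $k$ is $\Lambda$-regular, then $\Gamma\in C^N([1,\infty)\times\R)$ and
\[
|\partial_r^i\partial_t^j\Gamma|\lesssim\Lambda^{i+j},\qquad i+j\le N.
\]
For $k=k_0$ and $r\ge1$, we also have $|\partial_t^j(1/J)|\lesssim1$ for every
$j$.
\end{lemma}

\begin{proof}
Let $r\ge1$ and $m=1+z+\max(s,0)^2$. Then $m\le2r^2$, and $1+z+u^2/2\ge m/2$
for $u\ge s$. Also
\begin{equation}
Q\asymp m^{-5/6},\qquad J\gtrsim1+rQ.
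\label{eq:QJ}
\end{equation}
The first relation follows from $k\asymp k_0$. The second is clear if
$s\le-r/2$. Otherwise $m\ge r^2/4$, so that $rQ\lesssim1\lesssim J$.

For a positive function $a(z,s)$, write $f\in S(a)$ if
\[
|\partial_z^i\partial_s^jf|\lesssim\Lambda^{i+j}m^{-i}a,\qquad i+j\le N.
\]
By the product and chain rules, $S(a)S(a')\subset S(aa')$, a fixed $C^N$
function of an element of $S(1)$ lies in $S(1)$, and $f\in S(f)$ implies
$1/f\in S(1/f)$.

We have $|k^{(j)}|\lesssim\Lambda^j(1+y)^{-j}k$. Since
$h(y)=\frac12\int_0^1k(uy)\,du$, it follows that
$|h^{(j)}|\lesssim\Lambda^j(1+y)^{-j-1}$. Differentiating under the integral
signs in $z$, and using $\partial_sQ=-k(y)$ and $\partial_sG=-h(y)$, we find
\[
\alpha\in S(1),\quad r,s\in S(r),\quad z\in S(m),\quad
Q\in S(Q+1/r),\quad G\in S(m^{-1/2}).
\]
By \eqref{eq:QJ}, $J\in S(J)$, and so $1/J\in S(1/J)$.

The coordinate vector fields of the variables $(r,t)$ are
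\[
\partial_t=\frac1J\,\partial_s-\frac sJ\,\partial_z,
\qquad
\partial_r=-\frac{rQ}J\,\partial_s+\frac{r\alpha}J\,\partial_z.
\]
By \eqref{eq:QJ}, $r/J\lesssim1/Q\lesssim m$. Hence the coefficients of
$\partial_s$ lie in $S(1)$ and those of $\partial_z$ lie in $S(m)$. It follows
that $|\partial_r^i\partial_t^jf|\lesssim\Lambda^{i+j}$ for all $f\in S(1)$ and
$i+j\le N$.

By \eqref{eq:G}, there are entire functions $f_1,f_2$ such that
\begin{equation}
\cos\vartheta=\frac sr\cos(cG)+\frac cr\sin(cG)
=\frac sr\,f_1(zG^2)+\frac{zG}r\,f_2(zG^2).
\label{eq:cos}
\end{equation}
Thus $\cos\vartheta\in S(1)$. On $[-1,1]$ the derivative $W'(a)$ is a multiple
of $(1-a^2)^{(n-3)/2}$. Since $n>2N+1$, the function $W$ is $C^N$, and its
derivatives of orders $1,\dots,N$ vanish at $\pm1$. Hence $W(\cos\vartheta)$
satisfies the required estimates and joins the constants $0$ and $1$ in a $C^N$
manner.

For $k=k_0$, the estimates for $1/J$ and for the vector fields hold to all
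orders with $\Lambda=1$.
\end{proof}

In Euclidean space the odd moments of $B$ on a sphere vanish. For our metrics
they do not.

\begin{lemma}
\label{lem:moments}
There are nonzero constants $\kappa_j$, $j\ge1$, such that
$\int(B/r)^j\,d\omega_r\to\kappa_j$ as $r\to\infty$, uniformly over profiles
with $\alpha(\infty)=1-3\varepsilon$.
\end{lemma}

\begin{proof}
Put $a=1-3\varepsilon$. We have $|\alpha(y)-a|\lesssim(1+y)^{-1/3}$. By
\eqref{eq:theta}, $\vartheta\to a\psi$ for each fixed $\psi\in(0,\pi)$. By
monotonicity, the inverse function $\psi(\vartheta)$ tends to
$\min(\vartheta/a,\pi)$. Now \eqref{eq:sphere} gives
\[
\frac Br=\frac1r\int_0^r\alpha(u^2/2)\,du-\int_0^\vartheta\sin\psi(u)\,du
\longrightarrow a\cos\min(\vartheta/a,\pi).
\]
Let $\kappa_j$ be the $j$th moment of this limit with respect to $\omega_1$.
For even $j$ it is positive. For odd $j$ it is negative, because
$\cos\min(\vartheta/a,\pi)<\cos\vartheta$ on $(0,\pi)$ and
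$\int\cos^j\vartheta\,d\omega_1=0$.
\end{proof}

\subsection{The correction step}

\begin{definition}[Stages]
A \emph{stage of size $\rho$} is a pair $(k,\mu)$ with the following
properties.
\begin{itemize}
\item The profile $k$ is $\rho^3$-regular, and $\alpha=\alpha_0$ on
$[\rho^2/2,\infty)$.
\item The signed measure $\mu$ is rotation invariant, has total mass zero, and
has a smooth density supported in $1\le|x|\le\rho$. Its positive and negative
parts have disjoint supports.
\item The error $E(t)=\mu\{B\ge t\}=\int\Gamma(|x|,t)\,d\mu(x)$ satisfies
$|E(t)|\le\rho^{-\gamma}$ for all $t$.
\end{itemize}
\end{definition}

\begin{proposition}[Correction step]
\label{prop:step}
There is $\rho_0$ with the following property. If $(k,\mu)$ is a stage of size
$\rho\ge\rho_0$ and $\|\mu\|\le2$, then there is a stage $(k^+,\mu^+)$ of size
$R=\rho^{36}$ such that $k^+=k$ on $[0,\rho^2/2]$, the measure $\mu^+-\mu$ is
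supported in $|x|>\rho$, and
\[
\int|x|^p\,d|\mu^+-\mu|\le1/\rho.
\]
\end{proposition}

\begin{proof}
All assertions below hold for large $\rho$, uniformly over stages. Put
\[
Y=R^2/2,\qquad\Lambda=\rho^3=R^{1/12},\qquad L=R^{-1/6},\qquad w=R^{-p-1}.
\]
Note that $\rho^{-\gamma}/w=R^{-10}$. Up to a final smoothing, the new measure
will be
\begin{equation}
\mu^+=\mu+\sum_{i=2}^{N+2}\lambda_i\,\omega_{i\rho}
+w\sum_{j=0}^N(-1)^j\binom Nj\omega_{R-jL}.
\label{eq:new}
\end{equation}
The vector $\lambda$ is chosen in Step~3 from the $N$-dimensional ball
\begin{equation}
\sum_i\lambda_i=0,\qquad|\lambda|\le K\rho^{-\gamma},
\label{eq:ball}
\end{equation}
where the constant $K$ depends only on $p,n,\varepsilon$.

\medskip\noindent
\emph{Step 1. The function to be cancelled.}
Let $T(t)=E(t)+\sum_i\lambda_i\Gamma(i\rho,t)$. Since $|B(x)|\le|x|$ and the
total masses are zero, $T$ is supported in $|t|\le(N+2)\rho$. We have
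$|T|\lesssim\rho^{-\gamma}$ and, by Lemma~\ref{lem:smooth},
$|T^{(N)}|\lesssim\Lambda^N$.

Fix $\zeta\in C_c^\infty(-1,1)$ with integral one and vanishing moments of
orders $1,\dots,N$. Let $\widetilde T$ be the convolution of $T$ with
$R\zeta(R\,\cdot)$. Then
\begin{equation}
|T-\widetilde T|\lesssim(\Lambda/R)^N,
\qquad
|\widetilde T^{(j)}|\lesssim\rho^{-\gamma}R^j\quad(j\ge0).
\label{eq:moll}
\end{equation}
The function $\widetilde T$ has the same moments as $T$ up to order $N$, and it
is supported in the interior of $\Delta=[-(N+3)\rho,(N+3)\rho]$.

\medskip\noindent
\emph{Step 2. The required displacement on the outer sphere.}
On the sphere $r=R$, regard $s,c,z$ as functions of $t$, and write $\Theta(t)$
for the angle $\vartheta$. At $s=0$ we have
\[
t=\int_0^YQ(z,0)\,dz\asymp R^{1/3},
\]
which is much larger than $\rho$. For $|s|\le R/2$, \eqref{eq:QJ} gives
$J=\alpha(Y)+o(1)$. Since $ds/dt=1/J$ and $z=Y-s^2/2$, on $\Delta$ we obtain
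\begin{equation}
-s\asymp R^{1/3},\quad Y-z\asymp R^{2/3},\quad
z'=-\frac sJ\asymp R^{1/3},\quad\frac{z'(t)}{z'(0)}=1+o(1).
\label{eq:window}
\end{equation}
In particular, $c=R(1+o(1))$ and $\psi=\pi/2+o(1)$ there, so that
$\pi/5\le\Theta\le3\pi/5$.

On $\Delta$ we have $z>\rho^2/2$. Hence $J$ and $\partial_t$, expressed in the
variables $(z,s)$, are the same as for the profile $k_0$. By the last assertion
of Lemma~\ref{lem:smooth} and the identity $\Theta'=-1/c$, for all $j\ge1$,
\[
|z^{(j)}|\lesssim R^{1/3},\qquad|c^{(j)}|+|\Theta^{(j)}|\lesssim1
\qquad\text{on }\Delta.
\]

Let $F(\vartheta)=W(\cos\vartheta)$, so that $F'\asymp1$ on $[\pi/6,2\pi/3]$.
Define $\Theta_*=\Theta+D$ on $\Delta$ by
\begin{equation}
F(\Theta_*)=F(\Theta)-\widetilde T/w.
\label{eq:target}
\end{equation}
Then $D$ is smooth, vanishes near the ends of $\Delta$, and satisfies
\begin{equation}
D=-\frac{(1+o(1))\,\widetilde T}{wF'(\Theta(0))},
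\qquad|D^{(j)}|\lesssim R^{j-10}.
\label{eq:D}
\end{equation}
We want the angle $\Theta$ to become $\Theta_*$ in the new metric. By
\eqref{eq:sphere}, the value of $z$ at the level $t$ should then be
\[
z_*=\frac1{2(\Theta_*')^2}=\frac z{(1-cD')^2}.
\]
By \eqref{eq:D}, $|(z_*-z)^{(j)}|\lesssim R^{j-6}$.

For $0\le\tau\le1$ put $z_\tau=z+\tau(z_*-z)$. Then $z_\tau'\asymp R^{1/3}$ and
$|(1/z_\tau')^{(j)}|\lesssim R^j$. All the maps $z_\tau$ are diffeomorphisms of
$\Delta$ onto the same interval $I$. Denote their inverses by $t_\tau$, and
define on $I$
\[
\varphi=\tfrac12(t_0-t_1),
\qquad
U=\tfrac12(\Theta_*\circ t_1-\Theta\circ t_0).
\]
Both functions vanish near the ends of $I$, and we extend them by zero. Since
$\Theta_*'(t_1(z))=\Theta'(t_0(z))=-(2z)^{-1/2}$, we have
\begin{equation}
U'(z)=\varphi'(z)/\sqrt{2z}.
\label{eq:U}
\end{equation}
Differentiation of $z_\tau\circ t_\tau=\mathrm{id}$ with respect to $\tau$
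gives
\begin{equation}
\varphi=\frac12\int_0^1\frac{z_*-z}{z_\tau'}\circ t_\tau\,d\tau,
\qquad\text{and hence}\qquad
|\varphi^{(j)}|\lesssim R^{j-6}.
\label{eq:phi}
\end{equation}

\medskip\noindent
\emph{Step 3. The choice of $\lambda$.}
Write $v=(2z)^{-1/2}$. We claim that $\lambda$ can be chosen so that
\begin{equation}
\int_I\varphi(z)\,v^{3+j}\,dz=0,\qquad0\le j\le N.
\label{eq:vanish}
\end{equation}
By \eqref{eq:phi} and a change of variables, every smooth function $\Phi$ on
$I$ satisfies
\[
2\int_I\varphi\,\Phi'\,dz=\int_\Delta\bigl[\Phi(z_*(t))-\Phi(z(t))\bigr]\,dt.
\]
Regard $v=1/c$ as a function of $t\in\Delta$. Then $(2z_*)^{-1/2}=v-D'$. Put
\[
\delta=\rho\,v'(0),\qquad X(t)=\bigl(v(t)-v(0)\bigr)/\delta.
\]
Since $v'=-z'/c^3$, \eqref{eq:window} gives $|\delta|\asymp\rho R^{-8/3}$,
$\rho X'=1+o(1)$, and $X=t/\rho+o(1)$. Taking for $\Phi$ the polynomials in $v$
of degree at most $N+1$, we see that \eqref{eq:vanish} is equivalent to the
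vanishing of
\[
M_j=\int_\Delta\bigl[(X-D'/\delta)^{j+1}-X^{j+1}\bigr]\,dt,
\qquad0\le j\le N.
\]
Clearly $M_0=0$. For $j\ge1$, the bound $|D'/\delta|\lesssim R^{-6}$ and an
integration by parts give
\[
M_j=\frac{j(j+1)}\delta\int_\Delta X^{j-1}X'D\,dt+O(\rho R^{-12}).
\]
Put $\widehat M_j=-\delta wF'(\Theta(0))M_j/(j+1)$. Since
$|\delta|w\rho R^{-12}=o(\rho^{-\gamma})$, it follows from \eqref{eq:D} that
\[
\widehat M_j=j\rho^{-j}\int t^{j-1}T(t)\,dt+o(\rho^{-\gamma}).
\]
Because $\sum_i\lambda_i=0$, we have
$j\int t^{j-1}\sum_i\lambda_i\Gamma(i\rho,t)\,dt
=\sum_i\lambda_i\int B^j\,d\omega_{i\rho}$. Lemma~\ref{lem:moments} therefore
yields, uniformly on the ball \eqref{eq:ball},
\[
\widehat M_j=\kappa_j\sum_ii^j\lambda_i
+j\rho^{-j}\int_{-\rho}^{\rho}t^{j-1}E(t)\,dt+o(\rho^{-\gamma}).
\]
The middle term has absolute value at most $2\rho^{-\gamma}$, independently of
$K$.

The linear map $V\lambda=(\kappa_j\sum_ii^j\lambda_i)_{j=1}^N$ is an
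isomorphism of $\{\sum_i\lambda_i=0\}$ onto $\R^N$, by the Vandermonde
determinant. Take $K=3\sqrt N\,\|V^{-1}\|$. Then the continuous map
$\lambda\mapsto\lambda-V^{-1}\widehat M(\lambda)$ sends the ball
\eqref{eq:ball} into itself. Brouwer's theorem gives a fixed point, and this
$\lambda$ satisfies \eqref{eq:vanish}. We fix it from now on.

\medskip\noindent
\emph{Step 4. The lens.}
For a smooth function $f$ on $[0,\infty)$ with bounded support, put
\[
\mathsf A_0f(z)=\int_0^\infty f\Bigl(z+\frac{u^2}2\Bigr)du,
\qquad
\mathsf A_1f(z)=\int_0^\infty f\Bigl(z+\frac{u^2}2\Bigr)\frac{c\,du}{c^2+u^2}.
\]
Polar coordinates give Abel's formula
$\mathsf A_0^2f(z)=\frac\pi2\int_z^\infty f$. Set
$\beta=-\frac2\pi\mathsf A_0\varphi'$. This function vanishes to the right of
$I$, and $|\beta^{(j)}|\lesssim R^{j-4}$ by \eqref{eq:phi}. We have
\begin{equation}
\mathsf A_0\beta=\varphi,\qquad\mathsf A_1\beta=U.
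\label{eq:abel}
\end{equation}
The first identity follows from Abel's formula. For the second, the computation
of \eqref{eq:dtheta} at $s=0$, with $\beta$ in place of $\alpha$, gives
$\partial_c\mathsf A_1\beta=\mathsf A_0\beta'=\varphi'$. By \eqref{eq:U}, the
functions $\mathsf A_1\beta$ and $U$ have the same derivative for $z>0$, and
both vanish for large $z$.

Next we show that
\begin{equation}
|\beta(y)|\lesssim R^{-N/3}\qquad\text{for }0\le y\le Y-R^{3/4}.
\label{eq:tail}
\end{equation}
By \eqref{eq:window}, such a point $y$ lies to the left of $I$, at distance at
least $R^{3/4}/2$. Integration by parts gives
\[
\beta(y)=-\frac2\pi\int_I\frac{\varphi(z)\,dz}{(2z-2y)^{3/2}}
=-\frac2\pi\int_I\varphi(z)\,v^3(1-2yv^2)^{-3/2}\,dz.
\]
Here $1-2y\,v(0)^2\gtrsim R^{-5/4}$. Hence $(1-2yv^2)^{-3/2}$ is holomorphic
and $O(R^2)$ in a disc about $v(0)$ of radius $\asymp R^{-9/4}$. On $I$ we have
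$|v-v(0)|\lesssim\rho R^{-8/3}\le R^{-1/3}R^{-9/4}$. So this function differs
on $I$ from its Taylor polynomial of degree $N$ in $v$ by $O(R^{2-N/3})$. The
polynomial contributes nothing, by \eqref{eq:vanish}. Since $v^3\asymp R^{-3}$
and $\int|\varphi|\lesssim1$, we obtain \eqref{eq:tail}.

Choose a smooth cutoff $0\le\chi\le1$ with $|\chi^{(j)}|\lesssim1$, equal to
$0$ for $y\le Y-2R^{3/4}$ and to $1$ for $y\ge Y-R^{3/4}$. Define
\[
\alpha^+=\alpha+\chi\beta,\qquad k^+=k-(\chi\beta)'.
\]
The perturbation is supported in $[Y-2R^{3/4},Y)$, where
$k=k_0\asymp R^{-8/3}$ and $1+y\le R^2$. There
\[
|(k^+-k)^{(j)}|\lesssim R^{j-3}=o\bigl(R^{3j}(1+y)^{-j}k_0\bigr),
\qquad0\le j\le N.
\]
Thus $k^+$ is an $R^3$-regular profile, and $\alpha^+=\alpha_0$ on
$[Y,\infty)$.

\medskip\noindent
\emph{Step 5. The effect of the lens.}
Formulas \eqref{eq:theta} and \eqref{eq:t} are linear in $\alpha$. The support
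of $f=\chi\beta$ lies strictly between $(R-L)^2/2$ and $R^2/2$, because
$RL=R^{5/6}$. Hence passing from $\alpha$ to $\alpha^+$ changes the pair
$(t(z,s),\vartheta(z,s))$ by
\[
\bigl(\mathsf A_0f(0)-\iota\,\mathsf A_0f(z),\ \iota\,\mathsf A_1f(z)\bigr),
\qquad
\iota=
\begin{cases}
1,&r\le R-L,\\
0,&r=R,\ s\ge0,\\
2,&r=R,\ s<0.
\end{cases}
\]
By \eqref{eq:tail} and \eqref{eq:abel}, this change equals
$(-\iota\varphi(z),\iota U(z))+O(R^{1-N/3})$.

The main term vanishes unless $r=R$, $s<0$, and $z\in I$. In that case it moves
the point $(t_0(z),\Theta(t_0(z)))$ to $(t_1(z),\Theta_*(t_1(z)))$. Thus, up to
a displacement of size $O(R^{1-N/3})$, the graph of the angle as a function of
$t$ is unchanged for $r\le R-L$. For $r=R$ its part over $\Delta$ becomes the
graph of $\Theta_*$, and the rest is unchanged.

The functions $F$, $\Gamma(r,\cdot)$ for $r\ge1$, and $\widetilde T/w$ have
Lipschitz constants $O(R)$. In view of \eqref{eq:target}, the function
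$\Gamma^+$ of the new metric therefore satisfies, for all $t$,
\begin{align*}
\Gamma^+(r,t)&=\Gamma(r,t)+O(R^{2-N/3}),\qquad1\le r\le R-L,\\
\Gamma^+(R,t)&=\Gamma(R,t)-\widetilde T(t)/w+O(R^{2-N/3}).
\end{align*}

\medskip\noindent
\emph{Step 6. The new error.}
For the measure \eqref{eq:new} and the new metric, the error is
\[
E^+(t)=T(t)-\widetilde T(t)
+w\sum_{j=0}^N(-1)^j\binom Nj\Gamma(R-jL,t)+O(R^{2-N/3}).
\]
The sum is an $N$th difference of the old function $\Gamma$. By
Lemma~\ref{lem:smooth} it is $O((\Lambda L)^N)=O(R^{-N/12})$. Together with
\eqref{eq:moll}, this gives
\[
|E^+|\lesssim R^{-N/12}=o(R^{-\gamma}).
\]
Also
$\int|x|^p\,d|\mu^+-\mu|\lesssim\rho^{p-\gamma}+R^{-1}=o(1/\rho)$.

Finally, replace each $\omega_r$ in \eqref{eq:new} by a smooth rotation
invariant probability density on a thin shell just inside the sphere of radius
$r$. If the shells are thin enough, they are disjoint and lie in $|x|>\rho$.
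Both estimates persist, since $\Gamma^+$ is Lipschitz in $r$. The resulting
pair is the required stage.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_1=\max(\rho_0,4)$ and $\rho_{i+1}=\rho_i^{36}$, so that
$\sum_i1/\rho_i\le1$. Start with the profile $k_1=k_0$ and the measure
\[
2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\omega_{2+j\ell}.
\]
By Lemma~\ref{lem:smooth}, its error is $O(\ell^N)$. Taking $\ell$ small and
smoothing as in Step~6, we get a stage $(k_1,\mu_1)$ of size $\rho_1$ with
$\|\mu_1\|=1$. Proposition~\ref{prop:step} now produces stages $(k_i,\mu_i)$ of
size $\rho_i$ for all $i$, since $\|\mu_i\|\le1+\sum_{j<i}1/\rho_j\le2$.

On each bounded set, the sequences $k_i$ and $\mu_i$ are eventually constant.
Their limits are a profile $k$ and a nonzero rotation invariant measure $\mu$
with a smooth density. The measures converge in total variation. Hence $\mu$
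has total mass zero. Its $p$th moment is finite, and its positive and negative
parts have disjoint supports.

By dominated convergence, the functions \eqref{eq:theta} and \eqref{eq:t} for
$k_i$ converge pointwise to those for $k$. For fixed $r$, they are continuous
and strictly monotone in $\psi$. Consequently $\Gamma_i(r,t)\to\Gamma(r,t)$ for
all $r\ge1$ and all $t$. In the metric of $k$ we therefore have
\[
\mu\{B\ge t\}=\lim_{i\to\infty}\int\Gamma_i(|x|,t)\,d\mu_i(x)=0,
\qquad t\in\R.
\]
By rotation invariance, $\mu$ vanishes on every horoball. Its positive and
negative parts have equal mass, and after normalization they are the measures
$P_+$ and $P_-$.
\end{proof}

\begin{remark}
High dimension is used only in Lemma~\ref{lem:smooth}. Negative curvature is
used there as well, and in three further places. It makes the odd moments in
Lemma~\ref{lem:moments} nonzero. It gives $s<0$ in \eqref{eq:window}, so that
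the relevant rays from the outer sphere dip below it and cross the lens.
Finally, it leaves room for the lens in Step~4.
\end{remark}

\subsection{Approximation on compact sets}

The measures $P_\pm$ have unbounded support. For the metrics
\eqref{eq:metric} this cannot be avoided.

\begin{proposition}[The $D$-property]
\label{prop:compact}
For every profile, a compactly supported finite signed measure that vanishes on
all horoballs is zero. Equivalently, the functions $f\circ b_\xi$ with
$f\in C(\R)$ span a dense subspace of $C(K)$ for every compact set $K$.
\end{proposition}

\begin{proof}
The equivalence follows from the Hahn--Banach and Riesz theorems. We use the
method of \cite{Qui}. Let $\mu$ be such a measure and let $Z$ be a spherical
harmonic of degree $l$. Let $\nu$ be the image of $Z(x/|x|)\,d\mu(x)$, restricted
to $x\ne0$, under the map $x\mapsto u=d(0,x)$.

Multiply the equality $\mu\{B\ge t\}=0$ by $Z(e)$ and integrate over the
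direction $e$. For $t>0$, the Funk--Hecke formula gives
\[
\int_{u>t}\int_{\cos\vartheta}^1G_l(a)(1-a^2)^{(n-3)/2}\,da\,d\nu(u)=0,
\]
where $G_l$ is the Gegenbauer polynomial with $G_l(1)=1$. By \eqref{eq:cos},
$\cos\vartheta$ is a smooth function of $(u,t)$ for $0<t\le u$, and it exceeds
$-1$ there. It equals $1$ exactly when $t=u$, where its $t$-derivative is
$J/r>0$. The equation thus has the form
\[
\int_{u>t}(u-t)^{b}A(u,t)\,d\nu(u)=0,\qquad b=\frac{n-1}2,
\]
with $A$ smooth and $A(u,u)>0$.

If $n$ is even, integration against $(t-t')^{-1/2}$ over $t>t'$ gives an
equation of the same form with $b=n/2$. So we may assume that $b$ is an
integer. Differentiating $b+1$ times in the sense of distributions, we obtain
$d\nu(t)=\bigl(\int_{u>t}A_1(u,t)\,d\nu(u)\bigr)dt$ with $A_1$ smooth. Since
$\nu$ vanishes for large $u$, Gronwall's inequality gives $\nu=0$. As $Z$ was
arbitrary, $\mu$ is concentrated at the origin. A horoball containing the
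origin then shows that $\mu=0$.
\end{proof}

\begin{remark}
By \cite[Theorem~2.1]{Ism}, the $D$-property implies that shallow networks
approximate continuous functions uniformly on compact sets, for every
continuous non-polynomial activation. This applies to the manifolds of
Theorem~\ref{thm:main}. So the target $f$ of Corollary~\ref{cor:main} can be
approximated as closely as we like on a set of probability arbitrarily near
one. Nevertheless, for an activation as in that corollary, the mean error of
every such approximant is at least one.
\end{remark}

\section{Discussion and Outlook}

Busemann functions retain much of the geometry of linear functionals. They are
convex, have unit gradient, and realize every direction at every point.
Theorem~\ref{thm:main} shows that these properties do not ensure that they
determine probability measures, even on a smooth and almost Euclidean manifold.
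A theory of shallow horospherical networks in the mean, or of horospherical
sliced distances, needs further hypotheses on the manifold or on the tails of
the distributions. With two hidden layers no such hypotheses are required.

Three questions remain open. First, we do not know whether Busemann features
have the $D$-property on every Hadamard manifold;
Proposition~\ref{prop:compact} shows that the metrics used here cannot give a
counterexample. Second, our bound on the dimension is far from optimized, and
the least dimension in which the Cram\'er--Wold property can fail is unknown.
Third, the curvature of our examples tends to zero at infinity. It would be
interesting to decide whether the property holds when the curvature is pinched
between two negative constants.

\end{document}
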